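# An exact criterion for almost sure $L_r$-norm convergence of data-based histograms with $o(n)$ occupied convex cells

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study histogram estimates of a density $f$ on $R^d$, built from $n$ i.i.d. observations and convex cells which may depend on the sample in any way. Let $1\le r<\infty$ and $f\in L_r$. With probability one, the following holds for all sequences of partitions having $o(n)$ occupied cells: the estimate converges to $f$ in $L_r$ if and only if the cell averages of $f$ converge to $f$ in $L_1$ and the sum of $(\text{volume})^{1-r}$ over the occupied cells is $o(n^r)$. The last condition can be dropped if one discards the cells holding fewer than a fixed number of observations, which depends only on $d$ and $r$. On the line the bound $o(n)$ is itself necessary, so consistency is characterized for all data-based partitions into intervals. The results extend to convex losses satisfying a doubling condition.

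AMS Subject Classification. Primary 62G07; Secondary 62G20, 60D05.

Key Words: Data-based histogram, convex partition, strong consistency, necessary and sufficient conditions.

## 1. INTRODUCTION AND MAIN RESULTS

Let $X_1,X_2,\ldots$ be i.i.d. random vectors in $R^d$ with distribution $\mu$ and density $f$, and let $|A|$ denote Lebesgue measure. For each $n$ let $K_n$ be a *convex partition*, that is, a finite or countable partition of $R^d$ into convex Borel sets of positive volume, called cells. It may depend on the sample in any way. Put

- $I_n(x)$ = the cell of $K_n$ which contains $x$,
- $N_n(I)=\#\{l\le n: X_l\in I\}$ and $p_n(x)=N_n(I_n(x))$,
- $k_n$ = the number of *occupied* cells, those with $N_n(I)\ge1$.

The data-based histogram and its $L_1$ error are

$$f_n(x)=\frac{p_n(x)}{n|I_n(x)|},\qquad \Delta_n=\int|f_n-f|. \tag{1}$$

We shall also use

$$Q_n(x)=\frac{\mu(I_n(x))}{|I_n(x)|},\qquad g_n(x)=\frac{1\{p_n(x)\ge1\}}{n|I_n(x)|}. \tag{2}$$

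Thus $Q_n$ is the cell average of $f$, and $g_n$ is the height contributed to an occupied cell by a single observation. All three functions vanish on cells of infinite volume.

For partitions chosen before sampling, necessary and sufficient conditions for $L_1$ consistency go back to Abou-Jaoudé [1]. For data-based intervals and rectangles, Chen and Zhao [3] proved that $\Delta_n\to0$ a.s. if the cells shrink and only $o(n/\log n)$ of them meet any fixed bounded set. Zhao, Krishnaiah and Chen [8] gave sufficient conditions for almost sure $L_r$ convergence with rectangular cells. Lugosi and Nobel [6] proved $L_1$ consistency for $o(n)$ shrinking cells of general shape, provided that the admissible partitions split $n$ points in only $e^{o(n)}$ ways. On the line this removes the logarithm.

These results on data-based partitions give sufficient conditions. Our aim is to obtain convergence in stronger norms than that of [3], under conditions which are also necessary.

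Throughout, $\Phi$ is a finite convex function on $[0,\infty)$ with $\Phi(0)=0$, $\Phi(u)>0$ for $u>0$, and

$$\sup_{u\ge1}\Phi(2u)/\Phi(u)<\infty. \tag{3}$$

Examples are $u^r$, $1\le r<\infty$, and $u\log(1+u)$. Consider the conditions

$$\int|Q_n-f|\to0, \tag{4}$$

$$k_n=o(n), \tag{5}$$

$$\int\Phi(g_n)\to0. \tag{6}$$

**Theorem 1.** *Suppose that $\int\Phi(f)<\infty$. There are an integer $m_0$, depending only on $d$ and $\Phi$, and an event of probability one on which the following statements hold for every sequence of convex partitions satisfying (5).*

*(a) We have*

$$\int\Phi(|f_n-f|)\to0 \tag{7}$$

*if and only if (4) and (6) hold.*

*(b) If (4) holds, then $\tilde f_n=f_n1\{p_n\ge m_0\}$ satisfies $\int\Phi(|\tilde f_n-f|)\to0$.*

For $\Phi(u)=u^r$, condition (6) reads

$$\sum_{I\ \text{occupied},\ |I|<\infty}|I|^{1-r}=o(n^r). \tag{8}$$

It can be checked from the data. It involves neither $f$ nor the counts in the occupied cells, although the cells may have been chosen to capture the densest clusters of the sample. The density need not be bounded or compactly supported.

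Shrinking cells imply (4), and the cell count of [3] implies (5); see the remark in Section 3. When $r=1$, (8) follows from (5), so Theorem 1 contains both theorems of [3]. When $r>1$, (8) is exactly what must be added to their hypotheses to obtain $L_r$ convergence. For convex partitions satisfying (5), every sufficient condition for $L_r$ convergence, including that of [8], must imply (4) and (8).

The next statement follows at once from part (b). It covers, for example, spacing estimates and trees with hyperplane splits and a growing minimum leaf size, whenever their cells shrink.

**Corollary.** *Suppose that, almost surely, the convex partitions $K_n$ satisfy (4) and the smallest count in an occupied cell tends to infinity, however slowly. Then $\int|f_n-f|^r\to0$ a.s. for every $r\in[1,\infty)$ such that $f\in L_r$.*

Section 2 bounds the number of disjoint dense clusters in a Poisson sample. Theorem 1 is proved in Section 3. In Section 4 we show that (5) is also necessary when $d=1$, and that (3) cannot be omitted.

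## 2. SOME LEMMAS

The letter $C$ denotes constants which may change from line to line. In Lemmas 1 and 2 they depend only on $d$.

For a simplex $S$, let $S^*$ be its dilate by the factor $d+2$ about its centroid. Suppose that $S$ has the largest volume among simplices with vertices in a compact set $A$, and that $|S|>0$. Replacing one vertex by a point of $A$ shows that the barycentric coordinates of that point lie in $[-1,1]$. Hence

$$S\subset\operatorname{conv}A\subset S^*. \tag{9}$$

For $\mathbf x\in(R^d)^m$, let $T(\mathbf x)$ be the convex hull of its $m$ points. Given a finite absolutely continuous measure $\sigma$ on $(R^d)^m$ and a Borel set $\mathcal F$, define

$$Z(\mathcal F)=\sum_{k\ge0}\frac1{k!}\,\sigma^k\{(\mathbf x_1,\ldots,\mathbf x_k)\in\mathcal F^k:\ T(\mathbf x_1),\ldots,T(\mathbf x_k)\text{ are pairwise disjoint}\}.$$

The term $k=0$ equals one, and $Z(\mathcal F)\le e^{\sigma(\mathcal F)}$. If $\mathcal F_0,\mathcal F_1,\ldots$ are disjoint, then dropping the constraints between members of different $\mathcal F_j$ gives

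$$Z\Big(\bigcup_j\mathcal F_j\Big)\le\prod_jZ(\mathcal F_j). \tag{10}$$

**Lemma 1.** *Let $\nu$ be a finite measure on $R^d$ with $\nu(A)\le|A|$ for all Borel $A$, and let $a,v,\kappa>0$. Suppose that $|T(\mathbf x)|\le v$ and $\nu(T(\mathbf x))\ge a$ for all $\mathbf x\in\mathcal F$, and that*

$$\sigma\{\mathbf x\in\mathcal F:T(\mathbf x)\subset P\}\le\kappa(|P|/v)^{d+1} \tag{11}$$

*for every convex body $P$. Then, with $\gamma=1/(d^2+d+1)$,*

$$\log Z(\mathcal F)\le C\,\nu(R^d)\,v\,a^{-2}(\kappa+\kappa^\gamma).$$

**Proof.** Put $D=d(d+1)$ and $B=\nu(R^d)v/a^2$. We first show that few hulls overlap a given one substantially.

Let $T,T'$ be hulls of members of $\mathcal F$ with $|T\cap T'|>\varepsilon v$, where $0<\varepsilon\le1$. By (9), $T\cap T'$ contains a simplex of volume at least $\varepsilon v/C$. Since $|T'|\le v$, the barycentric coordinates of any point of $T'$ with respect to this simplex are at most $C/\varepsilon$ in absolute value. Thus $T'\subset T+(C/\varepsilon)(T-T)$. This body depends only on $T$ and $\varepsilon$. Its volume is at most $C\varepsilon^{-d}v$, because $|T-T|\le Cv$ by (9). Therefore (11) gives, for some $C_1=C_1(d)$,

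$$\sigma\{\mathbf x'\in\mathcal F:|T\cap T(\mathbf x')|>\varepsilon v\}\le C_1\kappa\varepsilon^{-D}.$$

Now let $\mathcal G\subset\mathcal F$ have measure $s>0$. The *degree* of $\mathbf x\in\mathcal G$ is the measure of the set of $\mathbf x'\in\mathcal G$ whose hull meets $T(\mathbf x)$. Let $\delta$ be the $\sigma$-average of the degree over $\mathcal G$. The Cauchy–Schwarz inequality, applied to $z\mapsto\sigma\{\mathbf x\in\mathcal G:z\in T(\mathbf x)\}$, yields

$$\frac{(sa)^2}{\nu(R^d)}\le\int_{\mathcal G}\int_{\mathcal G}\nu(T(\mathbf x)\cap T(\mathbf x'))\,d\sigma\,d\sigma\le sv\,(\varepsilon\delta+C_1\kappa\varepsilon^{-D}).$$

Put $s_0=2C_1\kappa B$ and $s_1=(2C_1\kappa)^\gamma B$. If $s>s_0$, the choice $\varepsilon=(s_0/s)^{1/D}$ gives

$$\delta\ge2y(s),\qquad\text{where } y(s)=\tfrac14(s/s_1)^{1+1/D}. \tag{12}$$

Let $\psi(s)=1$ for $s\le s_0$, and $\psi(s)=\log(1+y(s))/y(s)$ for $s>s_0$. This function is nonincreasing. Put $\Psi(s)=\int_0^s\psi$. We claim that $Z(\mathcal G)\le e^{\Psi(s)}$ whenever $\mathcal G\subset\mathcal F$ and $\sigma(\mathcal G)=s$. The claim is clear for $s\le s_0$, and we proceed by induction on $\lceil s/y(s_0)\rceil$.

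Let $s>s_0$ and $y=y(s)$. All degrees are at most $s$. By (12), the members of degree at least $y$ therefore have measure at least $y$. As $\sigma$ has no atoms, we can choose a set $\mathcal H$ of such members with measure exactly $y$.

Let $\mathcal G_{\mathbf x}$ consist of the members of $\mathcal G$ whose hull misses $T(\mathbf x)$. A configuration either avoids $\mathcal H$ or has a member in it, so

$$Z(\mathcal G)\le Z(\mathcal G\setminus\mathcal H)+\int_{\mathcal H}Z(\mathcal G_{\mathbf x})\,d\sigma(\mathbf x).$$

Each argument of $Z$ on the right has measure at most $s-y$, and $y\ge y(s_0)$. By induction,

$$Z(\mathcal G)\le(1+y)e^{\Psi(s-y)}\le(1+y)e^{\Psi(s)-y\psi(s)}=e^{\Psi(s)}.$$

This proves the claim. Since $1+1/D>1$, we have $\Psi(\infty)\le s_0+Cs_1$, and the lemma follows. ∎

The hull of a cluster may carry very little mass, for instance when the density is concentrated near a convex surface. The next lemma will show that such clusters are correspondingly rare.

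**Lemma 2.** *Let $\nu$ be as in Lemma 1, let $S$ be a simplex of positive volume, and let $u>0$. The set*

$$A=\{x\in S^*:\nu(\operatorname{conv}(S\cup\{x\}))\le u\}$$

*satisfies $\nu(A)\le C|S|^{d/(d+1)}u^{1/(d+1)}$.*

**Proof.** After an affine map, and division of $\nu$ and $u$ by $|S|$, we may assume that $S$ is a regular simplex of volume one centred at the origin. Let $\rho$ be its inradius. The case $u\ge1$ is trivial, so assume $\eta=u^{1/(d+1)}<1$.

If $x\in A$, the segment from $0$ to $x$ lies in $A$. Hence $A'=(1-\eta)A\subset A$ and $|A\setminus A'|\le d\eta|S^*|$.

For $x\in A$, the ball of radius $\eta\rho$ about $(1-\eta)x$ lies in $\operatorname{conv}(S\cup\{x\})$, so its $\nu$-measure is at most $u$. A maximal $\eta\rho$-separated subset of $A'$ has at most $C\eta^{-d}$ points, and the corresponding balls cover $A'$. Thus $\nu(A)\le C\eta+C\eta^{-d}u\le C\eta$. ∎

For a finite set $\Pi\subset R^d$, let $W(\Pi;m,v)$ be the largest number of $m$-point subsets of $\Pi$ whose convex hulls are pairwise disjoint and have volume at most $v$. Adding points to $\Pi$ cannot decrease $W$.

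If the points of $\Pi$ have distinct first coordinates, then every family of disjoint convex sets $I$ satisfies

$$\sum_I\Big(\#(\Pi\cap I)-m-\frac{m|I|}{v}\Big)_+\le m\,W(\Pi;m,v). \tag{13}$$

To see this, order the points in $I$ by first coordinate and form $\lfloor\#(\Pi\cap I)/m\rfloor$ consecutive groups of size $m$. Their hulls are disjoint subsets of $I$, and at most $|I|/v$ of them have volume greater than $v$.

**Lemma 3.** *Let $\Pi$ be a Poisson process on $R^d$ with an integrable intensity $h$, where $0\le h\le1$.*

*(a) For each integer $p\ge1$ there are $m$ and $C$, depending only on $d$ and $p$, such that*

$$\log E\,2^{W(\Pi;m,1)}\le C\int h^p.$$

*(b) For each $\varepsilon\in(0,1)$ there is $m$, depending only on $d$ and $\varepsilon$, such that whenever $h$ vanishes outside a cube $V$,*

$$\log E\,2^{W(\Pi;m,(1-\varepsilon)m)}\le\frac{\varepsilon|V|}{2m}.$$

**Proof.** Let $m>d$. Call an $m$-point subset of $\Pi$ an *island* if its hull contains no other point of $\Pi$. Almost surely the first coordinates are distinct. Then, in any convex set containing at least $m$ points of $\Pi$, the $m$ points with smallest first coordinates form an island.

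Consequently there are at least $2^{W(\Pi;m,v)}$ collections of islands whose hulls are disjoint and have volume at most $v$, the empty collection included. Put

$$d\sigma(\mathbf x)=\frac1{m!}\exp\Big(-\int_{T(\mathbf x)}h\Big)\prod_{l=1}^mh(x_l)\,dx_l.$$

The multivariate Mecke formula [5, Theorem 4.4] states that the expected sum of a nonnegative function $H(x_1,\ldots,x_N,\Pi)$ over ordered tuples of distinct points of $\Pi$ equals

$$\int E\,H(x_1,\ldots,x_N,\Pi\cup\{x_1,\ldots,x_N\})\prod_l h(x_l)\,dx_l.$$

The probabilities that $\Pi$ avoids disjoint sets multiply. Applying the formula to the collections above therefore gives

$$E\,2^{W(\Pi;m,v)}\le Z(\{\mathbf x:|T(\mathbf x)|\le v\}). \tag{14}$$

In both parts we verify (11) as follows. Almost every $\mathbf x$ has a largest simplex $S$ of positive volume. There are at most $m^{d+1}$ choices for the indices of its vertices. If $T(\mathbf x)\subset P$, integration over these vertices contributes at most $|P|^{d+1}$. It remains to bound the integral over the other $m-d-1$ points, which lie in $S^*$ by (9).

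(a) Take $d\nu=h^p\,dx$ and $m=d+1+3p(d+1)/\gamma$. Suppose that $|T(\mathbf x)|\le1$ and $\nu(T(\mathbf x))\le2^{-j}$. The other points then lie in the set $A$ of Lemma 2, with $u=2^{-j}$. By that lemma and Hölder's inequality,

$$\int_Ah\le\nu(A)^{1/p}|A|^{1-1/p}\le C\,2^{-j/(p(d+1))}.$$

So these tuples satisfy (11) with $v=1$ and $\kappa=C2^{-3j/\gamma}$. Letting $j\to\infty$ shows that those with $\nu(T(\mathbf x))=0$ form a null set.

For $j\ge0$, apply Lemma 1 to

$$\mathcal F_j=\{\mathbf x:|T(\mathbf x)|\le1,\ 2^{-j-1}<\nu(T(\mathbf x))\le2^{-j}\}.$$

We get $\log Z(\mathcal F_j)\le C\,4^j8^{-j}\int h^p$. Part (a) now follows from (10) and (14).

(b) By adding independent points we may assume that $h=1_V$. Let $\nu$ be Lebesgue measure on $V$.

The function $\log(te^{1-t})/\log t$ is positive and continuous on $(0,1-\varepsilon]$, and it tends to one at zero. Hence we can choose $\beta>0$, and then $\eta\in(0,1)$, such that

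$$te^{1-t}\le t^{2\beta}\quad\text{and}\quad e^{2\eta}\le t^{-\beta}\qquad\text{for }0<t\le1-\varepsilon.$$

For $j\ge0$ put $t_j=(1-\varepsilon)e^{-j\eta}$ and

$$\mathcal F_j=\{\mathbf x\in V^m:mt_{j+1}<|T(\mathbf x)|\le mt_j\}.$$

For each simplex $S$ there is a list of at most $L=L(d,\eta)$ sets such that every convex $T\subset S^*$ lies in a listed set of volume at most $|T|+\eta|S|$. Indeed, normalize $S$ as in Lemma 2, and cover $T$ by the cubes which it meets in a fixed fine grid. By Steiner's formula, the excess volume is at most a dimensional constant times the mesh.

For $\mathbf x\in\mathcal F_j$, the other $m-d-1$ points thus lie in a single listed set of volume at most $e^\eta mt_j$. Therefore

$$\sigma\{\mathbf x\in\mathcal F_j:T(\mathbf x)\subset P\}\le\frac{Lm^{d+1}}{m!}|P|^{d+1}(e^\eta mt_j)^{m-d-1}e^{-mt_{j+1}}.$$

Since $m!\ge(m/e)^m$ and $t_{j+1}\ge t_j-\eta$, inequality (11) holds with $v=mt_j$ and

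$$\kappa=Lm^{d+1}(t_je^{1-t_j+2\eta})^m\le Lm^{d+1}t_j^{\beta m}.$$

Lemma 1 with $a=mt_{j+1}$, together with (10) and (14), gives

$$m\log E\,2^{W(\Pi;m,(1-\varepsilon)m)}\le|V|\cdot CLm^{d+1}\sum_{j\ge0}t_j^{\gamma\beta m-1}.$$

The coefficient of $|V|$ tends to zero as $m\to\infty$. This proves (b). ∎

**Remark.** The induction in Lemma 1 adapts to measures the method of Kleitman and Winston [4] for counting independent sets; see the survey [7]. Conditioning on a largest simplex is a known device for counting islands, used by Balko, Scheucher and Valtr [2]. For our purposes the essential feature of Lemma 3(a) is that it involves only $\int h^p$, and not the size or shape of the support.

## 3. PROOF OF THEOREM 1

Normalize $\Phi(1)=1$ and put $w(u)=\Phi(u)/u$. This function is continuous and nondecreasing on $(0,\infty)$. By (3) there is an integer $q\ge1$ such that

$$w(tu)\le(2t)^qw(u),\qquad t,u\ge1. \tag{15}$$

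Let $M(s)$ be a unit rate Poisson counting process independent of the sample. Then $\Pi_s=\{X_1,\ldots,X_{M(s)}\}$ is a Poisson process with intensity $sf$, and $M(s)/s\to1$ a.s. None of the null sets below depends on the partitions. The conclusions concern the sample alone, so Fubini's theorem removes the auxiliary randomness.

**Step 1: the $L_1$ error.** As in [3], we compare $f_n$ with $Q_n$. We show that, almost surely, every sequence of convex partitions satisfying (5) has

$$\int|f_n-Q_n|\to0. \tag{16}$$

Fix a rational $\varepsilon\in(0,1/2)$. Choose disjoint cubes $V_1,\ldots,V_J$ and constants $c_j>0$ so that $\varphi=\sum_j c_j1_{V_j}$ satisfies

$$\int|f-\varphi|\le\varepsilon,\qquad\mu\{f>\varphi\}\le\varepsilon.$$

To obtain $\varphi$, take a cube $V$ with $\mu(V^c)<\varepsilon/4$, and add $\varepsilon/(2|V|)$ to a sufficiently accurate nonnegative step approximation of $f$ on $V$.

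Let $m$ be given by Lemma 3(b). Put $s=(1+\varepsilon)n$ and

$$v_j=\frac{(1-\varepsilon)m}{sc_j},\qquad W_j=W(\Pi_s\cap V_j\cap\{f\le c_j\};m,v_j).$$

Dilate space so that volumes are multiplied by $sc_j$. Lemma 3(b) and Markov's inequality give

$$P\{mW_j>\varepsilon sc_j|V_j|\}\le\exp\{-\varepsilon sc_j|V_j|/(6m)\}.$$

Hence, almost surely, for all large $n$ we have $m\sum_jW_j\le\varepsilon s\int\varphi$ and $M(s)\ge n$.

Apply (13) for each $j$ to the sets $I\cap V_j$, with $I$ running over the occupied cells. Since $\sum_j m|I\cap V_j|/v_j=s\int_I\varphi/(1-\varepsilon)$, we obtain

$$\sum_I\Big(\frac{N_n(I)}n-\mu(I)\Big)_+\le\frac{\#\{l\le n:f(X_l)>\varphi(X_l)\}}n+\frac{Jmk_n}n+\varepsilon(1+\varepsilon)\int\varphi+\int\Big|\frac{1+\varepsilon}{1-\varepsilon}\varphi-f\Big|.$$

By (5) and the strong law, the upper limit of the right side is at most an absolute constant times $\varepsilon$. Both $N_n(I)/n$ and $\mu(I)$ sum to one, so $\int|f_n-Q_n|$ is at most twice the left side. This proves (16).

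**Step 2: high bars.** Say that a sequence of nonnegative functions $u_n$ has *small tails* if

$$\lim_{\lambda\to\infty}\limsup_{n\to\infty}\int_{\{u_n>\lambda\}}\Phi(u_n)=0.$$

Suppose in this step that $w$ is unbounded. We show that, almost surely, $\tilde f_n$ has small tails for every sequence of convex partitions. Neither (4) nor (5) is needed.

Let $m$ be given by Lemma 3(a) with $p=2q+1$, and set $m_0=4m$. Choose $1=\lambda_0<\lambda_1<\cdots$ with $w(\lambda_i)=2^i$, so that $\lambda_i\to\infty$. Put

$$b_i=\int_{\{f\le\lambda_i\}}f\,(f/\lambda_i)^{2q}.$$

Write $\bar f=\max(f,1)$. Where $f\le\lambda_i$, we have $2^i\ge w(\bar f)$, and (15) gives $(f/\lambda_i)^q\le2^{q-i}w(\bar f)$. Therefore

$$\sum_i2^ib_i\le C\int f\,w(\bar f)^2\sum_{i:\,2^i\ge w(\bar f)}2^{-i}\le C\int f\,w(\bar f)\le C\Big(1+\int\Phi(f)\Big)<\infty. \tag{17}$$

Let $s$ run over the powers of two, and define

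$$W_{s,i}=W\big(\Pi_s\cap\{f\le\lambda_i\};\,m,\,1/(s\lambda_i)\big).$$

After volumes are multiplied by $s\lambda_i$, Lemma 3(a) gives $E\,2^{W_{s,i}}\le e^{z}$, where $z=z_{s,i}=Csb_i$. Put $Y_{s,i}=(W_{s,i}-2z)_+$. Then

$$P\{W_{s,i}\ge1\}\le Csb_i,\qquad EY_{s,i}^2\le Csb_i. \tag{18}$$

For $z\le1$, these bounds follow from $E(2^{W_{s,i}}-1)\le2z$ and the inequality $k^2\le2(2^k-1)$ for integers $k\ge0$. For $z>1$, the first is trivial and the second follows from $E\,2^{Y_{s,i}}\le1+(e/4)^z\le2$.

Consider first the levels with $2^i>s$. By (17) and (18),

$$\sum_i\sum_{s<2^i}P\{W_{s,i}\ge1\}\le C\sum_i2^ib_i<\infty.$$

So, almost surely, $W_{s,i}=0$ for all large $s$ and all $i$ with $2^i>s$.

For the remaining levels, the Cauchy–Schwarz inequality and (18) give

$$\sum_sE\Big(\sum_{2^i\le s}\frac{2^i}sY_{s,i}\Big)^2\le C\sum_s\sum_{2^i\le s}\Big(\frac{2^i}s\Big)^{3/2}sb_i\le C\sum_i2^ib_i<\infty.$$

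Thus the inner sum on the left tends to zero almost surely. Combining the two ranges, we find that almost surely, for every $L$,

$$\limsup_{s\to\infty}\frac1s\sum_{i\ge L}2^iW_{s,i}\le C\sum_{i\ge L}2^ib_i. \tag{19}$$

Given $n$, take the power of two with $2n\le s<4n$. For large $n$ we have $M(s)\ge n$. Let $H_{n,i}=\#\{l\le n:f(X_l)>\lambda_i\}$, and let $\mathcal J_i$ be the set of cells on which $\tilde f_n>16m\lambda_i$. Every $I\in\mathcal J_i$ satisfies

$$m\le N_n(I)/4,\qquad ms\lambda_i|I|\le N_n(I)/4.$$

Applying (13) to these cells and to $\Pi_s\cap\{f\le\lambda_i\}$, we get

$$\sum_{I\in\mathcal J_i}N_n(I)\le2H_{n,i}+2mW_{s,i}.$$

For $I\in\mathcal J_i\setminus\mathcal J_{i+1}$, (15) gives

$$\int_I\Phi(\tilde f_n)\le w(16m\lambda_{i+1})N_n(I)/n\le C2^iN_n(I)/n.$$

Hence, for every convex partition,

$$\int_{\{\tilde f_n>16m\lambda_L\}}\Phi(\tilde f_n)\le\frac Cn\sum_{i\ge L}2^i(H_{n,i}+W_{s,i}). \tag{20}$$

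Finally, by the strong law,

$$\frac1n\sum_{i\ge L}2^iH_{n,i}\le\frac2n\sum_{l\le n}w(f(X_l))1\{f(X_l)>\lambda_L\}\longrightarrow2\int_{\{f>\lambda_L\}}\Phi(f)\quad\text{a.s.}$$

Let $n\to\infty$ and then $L\to\infty$ in (20). By (17) and (19), $\tilde f_n$ has small tails.

**Step 3: conclusion.** We first note that, for any partitions, (7) implies both $\Delta_n\to0$ and (4). Indeed, (7) gives $f_n\to f$ in Lebesgue measure. Since $\int f_n\le1$, dominated convergence yields $\Delta_n\le2\int(f-f_n)_+\to0$. Averaging over cells gives $\int|Q_n-f_n|\le\Delta_n$, and (4) follows.

It remains to assume (4) and (5), and to prove (b) and the equivalence of (6) and (7). By Step 1, $\Delta_n\to0$. Moreover $\int|f_n-\tilde f_n|\le m_0k_n/n$ and $\int g_n\le k_n/n$. Thus

$$f_n\to f,\qquad\tilde f_n\to f,\qquad g_n\to0\qquad\text{in }L_1. \tag{21}$$

If $w$ is bounded, then (6), (7) and (b) follow at once, with $m_0=1$. So let $w$ be unbounded.

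Suppose that $u_n,u\ge0$, $\int|u_n-u|\to0$ and $\int\Phi(u)<\infty$. Then $\int\Phi(|u_n-u|)\to0$ if and only if $u_n$ has small tails. This form of Vitali's theorem follows from two inequalities, valid for $\lambda\ge2$:

$$\Phi(|u_n-u|)\le w(\lambda)|u_n-u|+\Phi(u_n)1\{u_n>\lambda\}+\Phi(u)1\{u>\lambda\},$$

$$\Phi(u_n)1\{u_n>\lambda\}\le C\Phi(|u_n-u|)+C\Phi(u)1\{u>\lambda/2\}.$$

Apply it to the three sequences in (21). By Step 2, (b) holds. Also, (7) holds exactly when $f_n$ has small tails, and (6) holds exactly when $g_n$ has small tails. Now

$$g_n\le f_n\le\max(\tilde f_n,\,m_0g_n).$$

Having small tails is preserved by passing to smaller functions, by taking the maximum of two sequences and, in view of (3), by multiplying by a constant. Hence $f_n$ has small tails if and only if $g_n$ does. This completes the proof. ∎

**Remark.** We check that the hypotheses of [3] imply (4) and (5). The shrinking condition there gives, almost surely, $\mu\{x:\operatorname{diam}I_n(x)>\delta\}\to0$ for every $\delta>0$. Let $\varphi$ be continuous with compact support and modulus of continuity $\omega$. Treating large and small cells separately, we obtain for $\delta\le1$

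$$\int|Q_n-f|\le2\mu\{x:\operatorname{diam}I_n(x)>\delta\}+2\int|f-\varphi|+C_\varphi\,\omega(\delta).$$

This proves (4). Next, if $C_{nt}$ cells meet $[-t,t]^d$, then

$$k_n\le C_{nt}+\#\{l\le n:X_l\notin[-t,t]^d\}.$$

Hence (5) holds a.s. as soon as $C_{nt}=o(n)$ a.s. for every $t$.

## 4. ONE-DIMENSIONAL CASE

On the line, which is the setting of Theorem 1 of [3], the bound on the number of occupied cells need not be assumed. We make no such claim for $d\ge2$.

**Theorem 2.** *Let $d=1$ and $\int\Phi(f)<\infty$. With probability one, for every sequence of partitions into intervals of positive length, (7) holds if and only if (4), (5) and (6) all hold. In particular, for any density $f$, $\Delta_n\to0$ if and only if (4) and (5) hold.*

**Proof.** By Theorem 1 and the first paragraph of Step 3, it suffices to show that, almost surely, $\Delta_n\to0$ forces (5).

Let $F$ be the distribution function, and let $U_1<\cdots<U_n$ be the ordered values of $F(X_1),\ldots,F(X_n)$. For each $n$ take an independent gamma variable $\Gamma_{n+1}$ with shape $n+1$ and scale one, and put $\Gamma_j=\Gamma_{n+1}U_j$ for $j\le n$. Then $\Gamma_1,\ldots,\Gamma_{n+1}$ are distributed as the partial sums of i.i.d. standard exponential variables. Define

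$$A_j=[\Gamma_j-j,\ \Gamma_{j+1}-j],\qquad1\le j\le n.$$

Divide the indices into $\lfloor n/L\rfloor$ consecutive blocks of length $L$, with fewer than $L$ indices left over. For a block $B$, let $\rho_B$ be the largest number of the intervals $A_j$, $j\in B$, met by one closed interval of length one. It depends only on the increments $\Gamma_{j+1}-\Gamma_j$, $j\in B$. The $\rho_B$ are therefore i.i.d. and bounded by $L$.

The square $\rho_B^2$ is at most the number of pairs $(i,j)\in B^2$ with

$$|\Gamma_j-\Gamma_i-(j-i)|\le1+|A_i|+|A_j|.$$

By the central limit theorem, the probability of this inequality tends to zero as $|j-i|\to\infty$. So $E\rho_B^2=o(L^2)$. Given a rational $\varepsilon>0$, fix $L$ with $E\rho_B\le\varepsilon L$. Hoeffding's inequality, the exponential tail bounds for gamma variables and the Borel–Cantelli lemma show that, almost surely,

$$\sum_B\rho_B\le2\varepsilon n\ \text{ for large }n,\qquad\Gamma_{n+1}/n\to1. \tag{22}$$

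Now take any partition into intervals. To each occupied cell except the leftmost, attach two numbers. Its *index* $j$ is the number of observations in the cells to its left. Its *value* is $\Gamma_{n+1}F(b)-j$, where $b$ is its left endpoint.

Different occupied cells have different indices, and the value of a cell with index $j$ lies in $A_j$. The difference between two values is the sum of $\Gamma_{n+1}\mu(I)-N_n(I)$ over the cells from the first, inclusive, to the second, exclusive. All these cells are bounded.

For a block $B$, let $e_B$ be the sum of $|\Gamma_{n+1}\mu(I)-N_n(I)|$ over this range for the first and last occupied cells with index in $B$. Put $e_B=0$ if there are no such cells. If $e_B\le1$, at most $\rho_B$ occupied cells have index in $B$. If $e_B>1$, their number is at most $L\le Le_B$.

The ranges belonging to different blocks are disjoint, and a bounded cell satisfies $|n\mu(I)-N_n(I)|\le n\int_I|f_n-f|$. Hence $\sum_Be_B\le n\Delta_n+|\Gamma_{n+1}-n|$, and

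$$k_n\le L+\sum_B\rho_B+L\big(n\Delta_n+|\Gamma_{n+1}-n|\big).$$

If $\Delta_n\to0$, then (22) gives $\limsup k_n/n\le2\varepsilon$. The event in (22) does not involve the partitions, and $\varepsilon$ is arbitrary. Fubini's theorem removes the gamma variables. ∎

**Remark.** Both theorems fail for every $\Phi$ which satisfies our other assumptions but not (3). Normalize $\Phi(1)=1$ and choose $u_j\ge1$ with $\Phi(2u_j)\ge4^j\Phi(u_j)$ for $j\ge1$. Place consecutive intervals $D_j$ of lengths $2^{-j}/\Phi(u_j)$ to the right of zero. Let $f=u_j$ on $D_j$, and spread the remaining mass uniformly on $[-1,0)$. Then $\mu(D_j)\le2^{-j}$ and $\int\Phi(f)\le2$.

For fixed $j$ and large $n$, cut $D_j$ into $\lfloor n\mu(D_j)\rfloor$ equal cells. As the other cells take $[-1,0)$, $D_1,\ldots,D_{j-1}$, $\bigcup_{i>j}D_i$ and the two remaining half-lines. As $n\to\infty$, each of $\int|Q_n-f|$, $k_n/n$ and $\int\Phi(g_n)$ is at most $2^{1-j}+o(1)$, uniformly in the sample.

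The proportion of cells in $D_j$ holding at least four observations tends in probability to $c=P\{\text{Poisson}(1)\ge4\}$. On these cells $f_n-f\ge2u_j$ for large $n$. Thus $\int\Phi(|f_n-f|)\ge c\,2^{j-1}$ with probability tending to one. Letting $j=j(n)$ increase slowly enough, we obtain partitions satisfying (4), (5) and (6) for which the loss tends to infinity in probability.

## REFERENCES

[1] Abou-Jaoudé, S. (1976). Conditions nécessaires et suffisantes de convergence $L_1$ en probabilité de l'histogramme pour une densité. *Ann. Inst. H. Poincaré B* 12, 213–231.

[2] Balko, M., Scheucher, M. and Valtr, P. (2020). Holes and islands in random point sets. arXiv:2003.00909.

[3] Chen, X. R. and Zhao, L. C. (1986). Almost sure $L_1$-norm convergence for data-based histogram density estimates. Technical Report 86-07, Center for Multivariate Analysis, University of Pittsburgh.

[4] Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Math.* 41, 167–172.

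[5] Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.

[6] Lugosi, G. and Nobel, A. (1996). Consistency of data-driven histogram methods for density estimation and classification. *Ann. Statist.* 24, 687–706.

[7] Samotij, W. (2015). Counting independent sets in graphs. *European J. Combin.* 48, 5–18.

[8] Zhao, L. C., Krishnaiah, P. R. and Chen, X. R. (1990). Almost sure $L_r$-norm convergence for data-based histogram density estimates. *Theory Probab. Appl.* 35, 396–403.
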